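# Knowing How to Delegate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In higher-order epistemic planning, an agent may plan to put another agent in a position to plan. We ask whether a goal can be reached by some finite number of such delegations, when the system is described by a finite S5 event model with propositional preconditions. If events do not change facts, model checking nested know-how is in EXPTIME. Nevertheless, the delegation problem is Ackermann-complete for $\Pi_2$ goals, which include all goals of modal depth one, and undecidable for two agents and a fixed $\Sigma_2$ goal of depth two. If events have propositional postconditions, model checking at modal depth $k\ge1$ is $(k+1)$-EXPTIME-complete, already for $k$ know-how operators in front of an atom. In that setting delegation is undecidable for an atomic goal, and so is the existence of a sequential implicitly coordinated plan.

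## 1 Introduction

Planning-based logics of knowing how read $\mathsf{Kh}_i\varphi$ as saying that agent $i$ has a plan which she knows will bring about $\varphi$. Li and Wang [14] used this reading to pose planning problems whose goals are themselves about planning. For instance, $\mathsf{Kh}_1\mathsf{Kh}_2\varphi$ asks agent 1 to produce a situation in which agent 2 can finish the job on his own knowledge. They called this *higher-order epistemic planning* and solved it in PTIME on explicit finite models. They proposed model checking over compact representations as future work.

In this paper we take up that problem for the event models of dynamic epistemic logic (DEL). We keep preconditions propositional, since otherwise ordinary plan existence is already undecidable [1, 2].

### 1.1 Planning by delegation

Any one formula fixes how often the task may change hands. A team facing a goal $\varphi$ wants to know whether *some* number of handovers suffices. Put

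$$\varphi^{[0]}=\varphi,\qquad \varphi^{[n+1]}=\varphi^{[n]}\lor\bigvee_i\mathsf{Kh}_i\varphi^{[n]}.$$

The **delegation problem** asks whether $\varphi^{[n]}$ holds initially for some $n$.

On an explicit finite model these formulas define an increasing chain of sets, so the problem is in PTIME by [14]. An event model, however, generates an infinite system. The simplest case is that of *static* domains, where events carry information but change no facts. There ordinary plan existence is in PSPACE [8], because events commute and a given goal notices only boundedly many repetitions of an event. It can notice some repetitions, as the next example shows. We write $\widehat{\mathsf K}_i$ for $\neg\mathsf K_i\neg$.

**Example 1.** A coin is fair ($r$), two-headed or two-tailed, and neither agent knows which. Agent 2 tosses it, and only agent 1 sees the result. After one toss $\mathsf K_2\neg\mathsf K_1r$ holds. After two tosses agent 1 may have seen both sides, so $\widehat{\mathsf K}_2\mathsf K_1r$ holds.

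We show that unbounded delegation turns this ability to tell one from two into a simulation of counter machines. We also show that the problem is decidable for the goals in which knowledge never occurs inside a possibility operator. These are the $\Pi_2$ goals of Definition 9. They include secrecy goals such as $\mathsf K_1p\land\neg\mathsf{Kh}_3\mathsf K_3p$.

Our contributions, all for finite S5 domains with propositional preconditions, are as follows.

- **Static domains.** Model checking is in EXPTIME (Theorem 8). Delegation is in EXPTIME for $\Pi_1$ goals, Ackermann-complete for $\Pi_2$ goals, and undecidable for $\Sigma_2$ goals (Theorems 11 and 15). The lower bounds use two agents and fixed goals.
- **Propositional postconditions, unbounded depth.** Delegation is undecidable for two agents with one action each and an atomic goal. So is the existence of a sequential implicitly coordinated plan (Theorem 17).
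- **Propositional postconditions, bounded depth.** Model checking at modal depth $k\geq 1$ is $(k+1)$-EXPTIME-complete. Hardness holds for the formula $\mathsf{Kh}_1\mathsf{Kh}_2\mathsf{Kh}_1\cdots p$, so each handover costs exactly one exponential (Theorem 20).

### 1.2 Related work

The journal version [15] of [14] adds a temporal operator, and its model checking algorithm also takes an explicit finite model as input. DEL plan existence is decidable for propositional pre- and postconditions [26]; see [3] for a survey. Theorem 8 extends to know-how the commutation and stabilization arguments known for static domains [4, 8, 16, 22].

The closest notion to delegation is the *implicit coordination* of Engesser, Bolander, Mattmüller and Nebel [9]. There each acting agent must know that her action leaves a situation from which the remaining plan is again implicitly coordinated. Lemma 7 shows that delegation is the branching form of this recursion. Engesser and Miller [10] obtain decidability for implicit coordination when actions never increase uncertainty. We know of no earlier result deciding its status for arbitrary propositional event models.

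Maubert, Pinchinat and Schwarzentruber [17] study games over propositional event models with postconditions. They prove that controller synthesis is decidable and that distributed strategy synthesis is not. Distributed strategies are chosen jointly, whereas a delegate cannot rely on knowing his predecessor's plan. Undecidability under perfect recall is also known for common knowledge [18] and for the epistemic $\mu$-calculus (see [5]). These results use general transition systems. Our static lower bounds use one fixed-point pattern and no change of state.

Exponential hierarchies are known for games with private information [20] and for temporal epistemic logic [6]. In Theorem 20 the formula has no connectives at all, and the agents act one after another. Its case $k=1$ corresponds to Rintanen's theorem [21].

**Structure of the paper.** Section 2 defines domains and the logic, and Section 3 characterizes know-how and delegation by fixed points. Sections 4 and 5 give upper and lower bounds for static domains. Section 6 treats factual change, and Section 7 concludes.

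## 2 Preliminaries

**Definition 2 (Domain).** A *domain* $D$ over a finite set $\mathbf I$ of agents consists of:

- a finite set $W$ of worlds, with a valuation and equivalence relations $\sim_i$;
- a finite nonempty set $E$ of events, with equivalence relations $\sim_i$;
- for each event, a propositional precondition and a postcondition, which simultaneously assigns propositional formulas to finitely many variables;
- for each agent $i$, a finite set $\mathbf A_i$ of *actions*, each a subset of $E$ closed under $\sim_i$.

The domain is *static* if all postconditions are empty.

**Definition 3 (Induced model).** Every world is a *history*. If a history $h$ satisfies the precondition of $e$, then $e$ is *executable* at $h$ and $he$ is a history. Its valuation is obtained by applying the postcondition of $e$. We put $we_1\cdots e_n\sim_i w'e'_1\cdots e'_n$ if $w\sim_iw'$ and $e_l\sim_ie'_l$ for all $l$. Histories of different lengths are unrelated. For an action $a$, let
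$$Q(a)(h)=\{he\mid e\in a\text{ is executable at }h\}.$$

We say that $we_1\cdots e_n$ is *at* $w$, and write $[h]^i$ for the $\sim_i$-class of $h$. All classes and all sets $Q(a)(h)$ are finite. Since actions in $\mathbf A_i$ are closed under $\sim_i$, the histories form an epistemic transition system with perfect recall in the sense of [14].

**Definition 4 (Language and plans [14]).** Formulas and plans of agent $i$ are given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\land\varphi\mid\mathsf K_i\varphi\mid\mathsf{Kh}_i\varphi,$$
$$\pi::=\epsilon\mid a\mid\pi;\pi\mid\mathtt{if}\ \mathsf K_i\chi\ \mathtt{then}\ \pi\ \mathtt{else}\ \pi .$$
Here $a\in\mathbf A_i$, and $\chi$ is a modal formula in the operators $\mathsf K_j$ and $[b]$, for arbitrary agents $j$ and actions $b$. *Modal depth* counts both $\mathsf K$ and $\mathsf{Kh}$.

The set $Q(\pi)(h)$ consists of the outcomes of running $\pi$ from $h$. The plan is *strongly executable* at $h$ if no execution reaches an action that has no outcome.

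**Definition 5 (Semantics [14]).** The Boolean connectives and $\mathsf K_i$ are interpreted as usual. We have $h\vDash\mathsf{Kh}_i\varphi$ iff some plan of $i$ is strongly executable throughout $[h]^i$ and all its outcomes from $[h]^i$ satisfy $\varphi$.

We write $\|\varphi\|$ for the set of histories satisfying $\varphi$. Both model checking and delegation take as input a domain, a world and a formula.

Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class ACKERMANN consists of the problems decidable in time $F_\omega(f(n))$, where $F_\omega$ is the Ackermann function of the fast-growing hierarchy and $f$ is primitive recursive. Hardness is under primitive recursive reductions. The class is unchanged if the running time may be elementary in $F_\omega(f(n))$ [23].

## 3 Know-how and delegation as fixed points

For a set $X$ of histories, let
$$\mathrm{Pre}_i(X)=\{h\mid\text{some }a\in\mathbf A_i\text{ has }\emptyset\ne Q(a)(h')\subseteq X\text{ for all }h'\sim_ih\}.$$
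The next proposition adapts the correspondence between plans and execution trees in [14] to our infinite models. Bisimulations respect the valuation and all the relations $\sim_j$ and $Q(b)$.

**Proposition 6.** *All formulas are invariant under bisimulation. Moreover, $\|\mathsf{Kh}_i\varphi\|=\bigcup_nX_n$, where $X_0=\|\mathsf K_i\varphi\|$ and $X_{n+1}=X_n\cup\mathrm{Pre}_i(X_n)$.*

*Proof.* We use induction on formulas. If $\varphi$ is invariant, so is each $X_n$. It therefore suffices to prove the equality for invariant $\varphi$. Put $X=\bigcup_nX_n$. By finiteness of classes and outcome sets, $\mathrm{Pre}_i(X)\subseteq X$.

By perfect recall and induction on plans, the outcomes of a plan of $i$ from $[h]^i$ form a union of $i$-classes. We claim that if $\pi$ is strongly executable on $[h]^i$ with all outcomes in $X$, then $h\in X$. This is immediate for $\epsilon$ and for an action. The test of a conditional is constant on $[h]^i$. For $\pi_1;\pi_2$, apply the induction hypothesis first to $\pi_2$ on each outcome class of $\pi_1$, and then to $\pi_1$. A witness for $\mathsf{Kh}_i\varphi$ has all its outcomes in $X_0$, so $\|\mathsf{Kh}_i\varphi\|\subseteq X$.

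Conversely, $\epsilon$ is a witness on $X_0$. Suppose $h\in\mathrm{Pre}_i(X_n)$ through $a$. The outcomes of $a$ form finitely many classes, each of which has a witness by induction on $n$. Call two classes *equivalent* if each member of either is bisimilar to a member of the other. Equivalent classes have the same witnesses.

Inequivalent classes $C,C'$ disagree on some test. Indeed, suppose $g\in C'$ is bisimilar to no member of $C$. The Hennessy–Milner theorem for image-finite models gives, for each $u\in C$, a modal formula true at $u$ and false at $g$. If $\chi$ is their disjunction, $\mathsf K_i\chi$ separates $C$ from $C'$. Thus $a$, followed by finitely many tests that select a suitable witness, is a witness at $h$. ∎

For a goal $\varphi$, define
$$R_0=\|\varphi\|,\qquad R_{n+1}=R_n\cup\bigcup_i\mathrm{Pre}_i(R_n),\qquad R=\bigcup_nR_n .$$
This describes a game. At $h$ the team names an agent $i$ and an action $a\in\mathbf A_i$. An opponent then chooses $h'\sim_ih$ and an outcome of $a$ at $h'$.

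A *trap* is a set $S$ of histories falsifying $\varphi$ such that, for all $h\in S$, all $i$ and all $a\in\mathbf A_i$, there is $h'\sim_ih$ for which $Q(a)(h')$ is empty or meets $S$.

**Lemma 7.** *A history satisfies some $\varphi^{[n]}$ iff it belongs to $R$. Every trap is disjoint from $R$.*

*Proof.* The set $R$ is closed under each $\mathrm{Pre}_i$, again by finiteness. So if $\|\psi\|\subseteq R$, then $\|\mathsf{Kh}_i\psi\|\subseteq R$ by Proposition 6. This gives $\|\varphi^{[n]}\|\subseteq R$. One-action plans give $R_n\subseteq\|\varphi^{[n]}\|$. A trap misses every $R_n$, by induction on $n$. ∎

Note also that $(\mathsf{Kh}_1\mathsf{Kh}_2)^m\varphi$ implies $\varphi^{[2m]}$.

## 4 Algorithms for static domains

Let $D$ be static and let $N=|E|$. Two histories at the same world that differ by a permutation of their events are bisimilar. We may therefore replace histories by *positions* $(w,x)$, where $x\in\mathbb N^E$ counts events and every event in the support of $x$ is executable at $w$.

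For $c\subseteq E$, write $x(c)=\sum_{e\in c}x(e)$. Then $(w,x)\sim_i(w',x')$ iff $w\sim_iw'$ and $x(c)=x'(c)$ for every $\sim_i$-class $c$ of events. Executing $e$ adds one to $x(e)$.

**Theorem 8.** *Model checking over static domains is in EXPTIME.*

*Proof.* Write $x\equiv_ty$ if $\min(x(e),t)=\min(y(e),t)$ for all $e$. We show that formulas of depth at most $d$ agree at $(w,x)$ and $(w,y)$ whenever $x\equiv_{N^d}y$. The case $d=0$ is clear.

For the induction step let $t=N^d$ and $T=Nt$. The *$i$-view* of $(w,x)$ consists of the $i$-class of $w$ and the numbers $\min(x(c),T)$ for the $i$-classes $c$. Suppose $(w,x)$ and $(v,y)$ have the same view and $(w',x')\sim_i(w,x)$. We construct $(w',y')\sim_i(v,y)$ with $x'\equiv_ty'$, one class $c$ at a time.

If $x(c)=y(c)$, copy $x'$ on $c$. Otherwise both totals are at least $T$, so some $e^*\in c$ has $x'(e^*)\ge t$. Put $y'(e)=\min(x'(e),t)$ for the other $e\in c$, and give the remainder of $y(c)$ to $e^*$. That remainder is at least $t$. The vectors $x'$ and $y'$ have the same support, so $(w',y')$ is a position.

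It follows that, for $\varphi$ of depth at most $d$, the truth of $\mathsf K_i\varphi$ depends only on the view. The positions $(w',x')$ and $(w',y')$ also have the same executable events, and corresponding successors have equal views. Hence $\mathrm{Pre}_i$ preserves dependence on the view alone. By Proposition 6, the truth of $\mathsf{Kh}_i\varphi$ depends only on the view. Since $x\equiv_Ty$ implies equality of views at $w$, the induction is complete.

For an input of depth $d$, each modal subformula has at most $|W|(N^d+1)^N$ views. Every view has a representative with class totals at most $N^d$, whose $i$-class can be enumerated in exponential time. We tabulate subformulas from the inside out, using the iteration of Proposition 6 for $\mathsf{Kh}_i$. ∎

The threshold grows with every handover, so this argument does not decide delegation. We use monotonicity instead.

**Definition 9 (Goal classes).** The $\Pi_1$ formulas are built from propositional formulas by $\land,\lor,\mathsf K_i,\mathsf{Kh}_i$. The $\Pi_2$ formulas are built by the same operations from $\Pi_1$ formulas and their negations. The $\Sigma_2$ formulas are the negations of $\Pi_2$ formulas. We identify formulas that differ by De Morgan's laws and double negation.

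In particular, every formula of modal depth one is $\Pi_2$.

Write $x\preceq y$ if $x\le y$ and the two vectors have the same support. A set $X$ of positions is *increasing* if $(w,x)\in X$ and $x\le y$ imply $(w,y)\in X$, for all positions $(w,y)$. It is *thinnable* if $(w,y)\in X$ and $x\preceq y$ imply $(w,x)\in X$.

**Lemma 10.** *For a $\Pi_1$ goal, every $R_n$ is increasing and thinnable. For a $\Pi_2$ goal, every $R_n$ is thinnable.*

*Proof.* We use two observations about positions. The second is the copycat argument familiar from population protocols (cf. [11]).

1. If $x\le y$ and $(w,y)\sim_i(w',y')$, then $(w,x)\sim_i(w',x')$ for some $x'\le y'$. To obtain $x'$, delete $y(c)-x(c)$ occurrences from $y'$ in each class $c$.
2. If $x\preceq y$ and $(w,x)\sim_i(w',x')$, then $(w,y)\sim_i(w',y')$ for some $y'\succeq x'$. Indeed, a class with $y(c)>x(c)$ has $x'(c)=x(c)>0$, so we can add copies of an event already present in $x'$.

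By (1), $\mathsf K_i$ preserves increasing sets, and by (2) it preserves thinnable sets. The same holds for $\mathrm{Pre}_i$, because executability depends only on the world, and adding the same event to both sides preserves $\le$ and $\preceq$. Unions and intersections preserve both properties. By Proposition 6, so does $\mathsf{Kh}_i$.

Hence $\Pi_1$ formulas define increasing, thinnable sets. Membership in such a set depends only on the world and the support, so its complement is thinnable too. Therefore $\Pi_2$ formulas define thinnable sets. The claims about $R_n$ follow by induction on $n$. ∎

A sequence $v_0,v_1,\dots$ in $\mathbb N^k$ is *bad* if there are no $l<m$ with $v_l\le v_m$. We use the length function theorem for Dickson's lemma ([12]; see also [23, §3.2.2 and §4.1.2]). It gives a primitive recursive $f$ such that a bad sequence in which the entries of $v_l$ are at most $t+l$ has length at most $F_\omega(f(k,t))$. The way we apply it follows the termination test for well-structured systems [13].

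**Theorem 11.** *Over static domains, delegation is in EXPTIME for $\Pi_1$ goals and in ACKERMANN for $\Pi_2$ goals.*

*Proof.* Put $L=|W|2^N$. For a $\Pi_1$ goal, membership in $R_n$ depends only on the world and the support. The iteration therefore stabilizes within $L$ steps. Theorem 8 computes $R_0$, and each later stage can be computed in exponential time from representatives $x\in\{0,1\}^E$.

For a $\Pi_2$ goal, let the *rank* of a position in $R$ be the least $n$ for which it lies in $R_n$. At a position of rank $n>0$, an action witnessing that rank has an outcome of rank exactly $n-1$. So if $(w,0)$ has rank $n$, there are positions $(w_l,x_l)$, for $0\le l\le n$, of rank $n-l$ and containing exactly $l$ events.

We cannot have $l<m$, $w_l=w_m$ and $x_l\preceq x_m$. Otherwise thinnability of $R_{n-m}$ would give $(w_l,x_l)$ rank at most $n-m$.

Number the pairs of a world and a support from $1$ to $L$, and let $j_l$ be the number belonging to $(w_l,x_l)$. The vectors $(x_l,j_l,L-j_l)$ then form a bad sequence in $\mathbb N^{N+2}$, with entries at most $L+l$. Hence $n\le\ell:=F_\omega(f(N+2,L))$.

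It remains to test whether $(w,0)\in R_\ell$. This involves only positions with at most $\ell$ events, and takes time elementary in $\ell$ and the input size. ∎

## 5 Lower bounds for static domains

A *counter machine* $M$ has finitely many states, an initial state $q_0$, a finite set $C$ of counters, and transitions $\delta=(q,\mathit{op},q')$. The operations are:

- $\mathtt{inc}\,c$, which adds one to $c$;
- $\mathtt{dec}\,c$, which requires $c>0$ and subtracts one;
- $\mathtt{zero}\,c$, which requires $c=0$;
- $\mathtt{reset}\,c$, which sets $c$ to $0$.

The machine *terminates* if it has no infinite run from $(q_0,\vec0)$. By König's lemma, the lengths of its runs are then bounded. Termination is undecidable for two counters [19]. For machines without zero tests, that is, for reset nets, it is ACKERMANN-hard [24].

We use the goals
$$\gamma_1=(\mathsf K_2s\lor\mathsf K_2\neg s)\land\widehat{\mathsf K}_2r,\qquad \gamma_2=(\mathsf K_2s\lor\mathsf K_2\neg s)\land\widehat{\mathsf K}_2\mathsf K_1r .$$
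The first has depth one. The second is $\Sigma_2$ and has depth two. For $j\in\{1,2\}$ we build a static domain $D_j(M)$ for the goal $\gamma_j$. **When $j=1$, we assume that $M$ has no zero tests.**

The idea is that a counter value is a number of past events. At each change of perspective the opponent reinterprets those events. To keep the goal false, he has to carry out a step of the machine.

**Worlds.** Each transition $\delta$ has two *main* worlds, $\mathit{in}_\delta$ and $\mathit{out}_\delta$. It has *auxiliary* worlds $\mathit{spare}_\delta$, $\mathit{heads}_\delta$ and $\mathit{none}_\delta$, and if $j=2$ also $\mathit{tails}_\delta$ and $\mathit{fair}_\delta$. We add a dummy transition $0$ with target $q_0$, which has only the worlds $\mathit{out}_0$, $\mathit{spare}_0$ and $\mathit{heads}_0$. The initial world is $\mathit{out}_0$.

Agent 2 confuses exactly the worlds with the same index. For each state $q$, agent 1 has a class consisting of the $\mathit{in}_\delta$ with source $q$ and the $\mathit{out}_\delta$ with target $q$. She also confuses $\mathit{heads}_\delta$, $\mathit{tails}_\delta$ and $\mathit{fair}_\delta$. Her other classes are singletons.

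The variable $s$ is true exactly at main worlds. The variable $r$ is false exactly at the $\mathit{heads}$ and $\mathit{tails}$ worlds.

**Events.** Each event has a variable of its own as precondition, so we can prescribe freely where it is executable.

A *signal* is a pair $(u,v)$ with $u\in C\cup\{\mathsf{new},\mathsf{junk},\mathsf H,\mathsf T\}$ and $v\in C\cup\{\mathsf{new},\mathsf{junk},\mathsf{toss}\}$. Agent 1 *reads* $u$ and agent 2 reads $v$. An agent confuses the signals that have the same reading for that agent. Put
$$I=\{(u,u)\mid u\in C\cup\{\mathsf{junk}\}\},\qquad I_c=I\setminus\{(c,c)\},\qquad J=I\cup\{(\mathsf{new},\mathsf{new})\}.$$

| World | Executable signals |
|---|---|
| $\mathit{in}_\delta$ for $\mathtt{inc}\,c$ | $I\cup\{(\mathsf{new},\mathsf{junk}),(\mathsf{new},\mathsf{toss})\}$ |
| $\mathit{in}_\delta$ for $\mathtt{dec}\,c$ | $I\cup\{(\mathsf{new},\mathsf{junk}),(c,\mathsf{toss})\}$ |
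| $\mathit{in}_\delta$ for $\mathtt{zero}\,c$ | $I_c\cup\{(\mathsf{new},\mathsf{junk}),(\mathsf{new},\mathsf{toss})\}$ |
| $\mathit{in}_\delta$ for $\mathtt{reset}\,c$ | $I_c\cup\{(c,\mathsf{junk}),(\mathsf{new},\mathsf{junk}),(\mathsf{new},\mathsf{toss})\}$ |
| $\mathit{out}_\delta$ for $\mathtt{inc}\,c$ | $I\cup\{(\mathsf{junk},\mathsf{new}),(c,\mathsf{toss})\}$ |
| every other $\mathit{out}_\delta$ | $I\cup\{(\mathsf{junk},\mathsf{new}),(\mathsf{junk},\mathsf{toss})\}$ |
| $\mathit{none}_\delta$ | $J$ |
| $\mathit{spare}_\delta$, $\mathit{heads}_\delta$ | $J\cup\{(\mathsf H,\mathsf{toss})\}$ |
| $\mathit{tails}_\delta$ | $J\cup\{(\mathsf T,\mathsf{toss})\}$ |
| $\mathit{fair}_\delta$ | $J\cup\{(\mathsf H,\mathsf{toss}),(\mathsf T,\mathsf{toss})\}$ |

Let $\mathit{In}$, $\mathit{Out}$, $\mathit{Spare}$ and $\mathit{Aux}$ be the sets of in-worlds, out-worlds, spare worlds and auxiliary worlds. Let $\mathit{Test}=\mathit{Aux}\setminus\mathit{Spare}$. For each of these five sets $U$ there is an *announcement* $!U$. It is executable exactly on $U$, and both agents distinguish it from every other event.

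**Actions.** Agent 1 has
$$a_1=\{\text{signals she reads as }\mathsf{new}\}\cup\{!\mathit{Out}\},\qquad\mathit{stop}=\{!\mathit{Aux}\}.$$
Agent 2 has
$$a_2=\{\text{signals he reads as }\mathsf{new}\}\cup\{!\mathit{In}\},\qquad\mathit{check}=\{!\mathit{In},!\mathit{Out},!\mathit{Spare},!\mathit{Test}\}.$$
The actions $a_1$, $a_2$ and $\mathit{check}$ have an outcome at every history.

Let $t(h)$ be the number of signals in $h$ that agent 2 reads as $\mathsf{toss}$. We call a history $h$:

- *clean* if it contains no announcement;
- *faulty* if its world has a nonzero index and $t(h)=0$ (for $j=1$) or $t(h)\ne1$ (for $j=2$);
- *settled* if $\gamma_j$ holds throughout its connected component under $\sim_1\cup\sim_2$.

By the empty plan, a settled history satisfies any string of know-how operators applied to $\gamma_j$.

**Proposition 12.**

1. *A clean history at a main world falsifies $\gamma_j$.*
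2. *A history is settled if it contains $!\mathit{In}$, $!\mathit{Out}$ or $!\mathit{Spare}$, or if it contains $!\mathit{Aux}$ and no other announcement.*
3. *A history containing $!\mathit{Test}$ is settled if it is faulty, and falsifies $\gamma_j$ otherwise.*

*Proof.* (1) Every reading of agent 2 is possible at $\mathit{spare}_\delta$, so he does not know whether $s$.

(2) All histories in a component contain the same announcements. In the first three cases, $s$ is therefore constant on the component and $r$ is true throughout it. In the last case $s$ is false throughout. Agent 2 also always considers a spare world possible, and $\mathsf K_1r$ holds there.

(3) The component lies at the worlds of $\mathit{Test}$ with one index $\delta$, so $\mathsf K_2\neg s$ holds. Its announcements can only be $!\mathit{Test}$ and $!\mathit{Aux}$, and these are executable at all those worlds. There agent 2 reads $\mathsf{toss}$ exactly when agent 1 reads $\mathsf H$ or $\mathsf T$. Hence $t$ is constant on the component, and it suffices to show that $\gamma_j$ holds exactly at faulty histories.

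If $\delta=0$, only $\mathit{heads}_0$ remains and $\gamma_j$ fails. Otherwise agent 2 considers $\mathit{none}_\delta$ possible iff $t=0$, and $\mathsf K_1r$ holds there. This proves the claim for $j=1$.

For $j=2$, the only other world where $\mathsf K_1r$ can hold is $\mathit{fair}_\delta$. It holds there iff agent 1 has read both $\mathsf H$ and $\mathsf T$. Agent 2 considers this possible iff $t\ge2$. ∎

For a clean history $h$ at $\mathit{in}_\delta$ or $\mathit{out}_\delta$, define a configuration $\mathrm{conf}(h)=(q',v)$. The state $q'$ is the target of $\delta$. The value $v(c)$ is the number of signals that agent 2 reads as $c$, plus $t(h)$ if $\delta$ increments $c$. The table gives:

$(*)$ If $h$ is at an out-world, agent 1 reads exactly $v(c)$ of its signals as $c$, for each $c\in C$, and reads the others as $\mathsf{junk}$.

**Lemma 13.** *Let $h$ be clean and at an out-world. If every run from $\mathrm{conf}(h)$ has at most $n$ steps, then $h\vDash(\mathsf{Kh}_1\mathsf{Kh}_2)^m\gamma_j$ for all $m>n$.*

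*Proof.* We use induction on $n$. Let $\mathrm{conf}(h)=(q,v)$. Agent 1 performs $a_1$. We show that every outcome $g$ from $[h]^1$ satisfies $\mathsf{Kh}_2(\mathsf{Kh}_1\mathsf{Kh}_2)^{m-1}\gamma_j$.

If $g$ contains $!\mathit{Out}$, it is settled. Otherwise it is clean and at some $\mathit{in}_\delta$ with source $q$. If $g$ is faulty, so is every member of $[g]^2$. Agent 2 then performs $\mathit{check}$, and all outcomes are settled by Proposition 12.

Suppose $g$ is not faulty. By $(*)$, agent 1 reads $v(c)$ signals of $g$ as $c$ for each counter $c$, exactly one as $\mathsf{new}$, and the rest as $\mathsf{junk}$. Consider the operation of $\delta$.

- For $\mathtt{inc}\,c$, only the signal read as $\mathsf{new}$ can be a toss. So $t(g)=1$ and $c$ increases by one.
- For $\mathtt{dec}\,c$, all tosses come from $c$. So $v(c)\ge t(g)\ge1$ and $c$ decreases by $t(g)$.
- For $\mathtt{zero}\,c$, no executable signal is read as $c$, so $v(c)=0$.
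- For $\mathtt{reset}\,c$, agent 2 reads no signal as $c$.

The other counters are unchanged. Thus $\delta$ is enabled at $(q,v)$. If $j=2$, then $\mathrm{conf}(g)$ is the resulting successor. If $j=1$, it is that successor with possibly a smaller counter value. Without zero tests, lowering a counter cannot lengthen runs. In both cases $n\ge1$, and all runs from $\mathrm{conf}(g)$ have at most $n-1$ steps.

Agent 2 now performs $a_2$. There are three kinds of outcome.

- An outcome containing $!\mathit{In}$ is settled.
- A clean outcome at $\mathit{out}_\delta$ has configuration $\mathrm{conf}(g)$, so the induction hypothesis applies.
- From a clean outcome at an auxiliary world, agent 1 performs $\mathit{stop}$, all of whose outcomes are settled. She has a turn left, since $m-1\ge1$. ∎

**Lemma 14.** *If $M$ does not terminate, then $\mathit{out}_0$ belongs to a trap.*

*Proof.* Consider only histories whose world has index $0$ or which have $t=1$. Among these, let $S$ consist of:

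- (i) the clean histories at main worlds whose configuration has an infinite run;
- (ii) the histories at a $\mathit{heads}$ world that contain $!\mathit{Test}$.

Then $\mathit{out}_0\in S$, and $\gamma_j$ fails on $S$ by Proposition 12.

At a history $h$ of type (ii), take $h'=h$. No event that belongs to an action and is executable there is a toss, so every outcome is again of type (ii).

Let $h$ be of type (i), with index $\delta$. The action $\mathit{stop}$ has no outcome at $h$. The other actions are answered as follows.

- **$\mathit{check}$.** Move to $\mathit{heads}_\delta$, keeping the readings of agent 2, and append $!\mathit{Test}$.
- **$a_2$.** Move to $\mathit{out}_\delta$, keeping the readings of agent 2, and append $(\mathsf{junk},\mathsf{new})$. This preserves $t$ and the configuration.
- **$a_1$ at $\mathit{in}_\delta$.** Append $(\mathsf{new},\mathsf{junk})$ to $h$. This also preserves $t$ and the configuration.
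- **$a_1$ at $\mathit{out}_\delta$.** Let $\delta'$ begin an infinite run from $\mathrm{conf}(h)$. Move to $\mathit{in}_{\delta'}$, keeping the readings of agent 1 described in $(*)$. Give agent 2 the same readings, with two exceptions: for $\mathtt{reset}\,c$ he reads every $c$ as $\mathsf{junk}$, and for $\mathtt{dec}\,c$ he reads one $c$ as $\mathsf{toss}$. This is possible because $\delta'$ is enabled. Append $(\mathsf{new},\mathsf{junk})$ for a decrement, and $(\mathsf{new},\mathsf{toss})$ otherwise. The result has $t=1$, and its configuration is the $\delta'$-successor of $\mathrm{conf}(h)$.

Each answer lies in $S$. ∎

**Theorem 15.** *Consider static domains with two agents.*

1. *Delegation for the fixed goal $\gamma_1$ is ACKERMANN-complete. Hence so is delegation for $\Pi_2$ goals.*
2. *Delegation for the fixed goal $\gamma_2$ is undecidable, even for a fixed event model with 35 events and four fixed actions.*

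*Both lower bounds also hold for deciding whether $(\mathsf{Kh}_1\mathsf{Kh}_2)^m\gamma_j$ holds for some $m$.*

*Proof.* If $M$ terminates, Lemma 13 gives $\mathit{out}_0\vDash(\mathsf{Kh}_1\mathsf{Kh}_2)^m\gamma_j$ for some $m$, and hence $\mathit{out}_0\vDash\gamma_j^{[2m]}$. If it does not, Lemmas 14 and 7 show that no $\gamma_j^{[n]}$ holds at $\mathit{out}_0$. The upper bound is Theorem 11. With two counters there are $6\cdot5$ signals and five announcements, and only the initial epistemic model depends on $M$. ∎

**Corollary 16.** *On solvable static instances, the least $n$ for which $\gamma_1^{[n]}$ holds has no primitive recursive bound in the size of the domain. For $\gamma_2$ it has no computable bound.*

*Proof.* By Theorem 8, such bounds would give a primitive recursive algorithm and a decision procedure, respectively. ∎

## 6 Domains with factual change

### 6.1 Unbounded delegation

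Postconditions can do the counting for which we used the coin. Write $(\!(a)\!)\psi$ for $\langle a\rangle\top\land[a]\psi$. A sequence of actions $b_1,\dots,b_n$ with owners $i_1,\dots,i_n$ is an *implicitly coordinated plan* for $\varphi$ [9, Definition 8] if the initial world satisfies
$$\mathsf K_{i_1}(\!(b_1)\!)\cdots\mathsf K_{i_n}(\!(b_n)\!)\varphi .$$

**Theorem 17.** *With propositional pre- and postconditions, delegation and the existence of a sequential implicitly coordinated plan are undecidable. This holds for two agents with one action each and an atomic goal.*

*Proof.* From $D_2(M)$ keep the main worlds, the signals, the announcements $!\mathit{In}$ and $!\mathit{Out}$, and the actions $a_1,a_2$. Add variables $p,o_1,o_2$, initially false. Both announcements set $p$ to true. Every toss performs $o_1:=\top$ and $o_2:=o_1$, so $o_1\land\neg o_2$ expresses $t=1$.

Give $(\mathsf{junk},\mathsf{new})$ the precondition "the world is an out-world, and its index is $0$ or $t=1$". Give $!\mathit{In}$ the negation of this precondition. Both actions still have an outcome everywhere.

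Put $\theta_0=p$ and $\theta_{m+1}=\mathsf K_1(\!(a_1)\!)\mathsf K_2(\!(a_2)\!)\theta_m$. The histories containing an announcement satisfy $p$ and are closed under extension and under both $\sim_i$. They therefore satisfy all $\theta_m$ and all $\mathsf K_2(\!(a_2)\!)\theta_m$.

Now repeat the induction of Lemma 13 with $\theta_m$. Let $g$ be a clean outcome of $a_1$. If $t(g)\ne1$, every outcome of $a_2$ from $[g]^2$ contains an announcement. If $t(g)=1$, then $\mathrm{conf}(g)$ is a successor configuration, and every clean outcome of $a_2$ is at an out-world and has that configuration. So if $M$ terminates, some $(a_1a_2)^m$ is an implicitly coordinated plan for $p$. Any implicitly coordinated plan puts the initial world in $R$.

If $M$ does not terminate, the histories of type (i) in Lemma 14 form a trap, with the same answers to $a_1$ and $a_2$. Only the new precondition of $(\mathsf{junk},\mathsf{new})$ needs checking. Moving between in-worlds and out-worlds as prescribed never introduces this signal, and we append it only when the index is $0$ or $t=1$. ∎

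The postconditions in [9] are conjunctions of literals. To meet that format, split each toss into two events that both agents confuse. One has precondition $\neg o_1$ and sets $o_1$, and the other has precondition $o_1$ and sets $o_2$. Both keep the original precondition as a further conjunct.

### 6.2 Bounded delegation

The upper bound uses iterated information sets, as in van der Meyden's $k$-trees [18].

**Proposition 18.** *For fixed $k$, model checking formulas of modal depth at most $k$ is in $(k+1)$-EXPTIME.*

*Proof.* Let $z_0(h)$ be the valuation of $h$. Put
$$z_{d+1}(h)=\bigl(z_d(h),(B_i(h))_{i\in\mathbf I}\bigr),\qquad B_i(h)=\{z_d(h')\mid h'\sim_ih\}.$$
By induction, $z_d(he)$ is a function $z_d(h)\cdot e$ of $z_d(h)$ and $e$. Indeed, $B_i(he)=B_i(h)\cdot_ie$, where
$$B\cdot_ie=\{z\cdot e'\mid z\in B,\ e'\sim_ie,\ e'\text{ is executable at }z\}.$$

Suppose the truth of $\varphi$ is determined by $z_d$. Then that of $\mathsf K_i\varphi$ is determined by $B_i$. So is membership in each $X_n$ of Proposition 6. A set $B$ passes the $\mathrm{Pre}_i$ step through $a$ iff every $z\in B$ has an executable event in $a$, and every nonempty $B\cdot_ie$ with $e\in a$ belongs to the previous stage. Thus $\mathsf{Kh}_i\varphi$ is computed by iteration over sets of $z_d$-values.

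If there are $m$ possible values of $z_d$, there are at most $m2^{|\mathbf I|m}$ of $z_{d+1}$. All tables up to depth $k$ are therefore computed in time $\exp_{k+1}$ of a polynomial. ∎

Let $i_l=1$ for odd $l$, and $i_l=2$ for even $l$. The lower bound uses Stockmeyer's nested counters [25], checked by hidden challenges in the spirit of [20]. As we have no negation, we arrange that the only claim ever delegated is that two counters differ.

**Lemma 19.** *For fixed $k\ge1$, model checking $\mathsf{Kh}_{i_1}\cdots\mathsf{Kh}_{i_k}p$ is $(k+1)$-EXPTIME-hard.*

*Proof.* By [7], it suffices to simulate an alternating Turing machine using $\exp_k(n)$ cells, where $n$ is polynomial in the input length. We may assume that all computations halt and that each non-halting configuration has two successors. The state is written in the scanned cell. Each symbol of a successor is then determined by the choice of successor, the old symbol and its neighbours.

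**Blocks.** Let $N_j=\exp_{j+1}(n)$. A *$0$-block*, also called a $0$-preblock, is a bracketed string of $n$ bits.

A *list of level $j$* is a nonempty sequence of cells $Ab$, where the address $A$ is a $j$-preblock and $b$ is a content. The first address must have only zero bits. The last address, and no other, must have only one bits. If $j=0$, the addresses must count from $0$ to $N_0-1$.

A *$(j+1)$-preblock* is a bracketed list of level $j$ with binary contents. These contents are its bits, least significant first. Brackets carry their level. A list is *correct* if its addresses are the $j$-blocks of values $0,\dots,N_j-1$ in order. A *$(j+1)$-block* is a preblock whose list is correct.

A *challenge* will be a pair of occurrences of preblocks of the same level. It is *good* if they are blocks of different values, and *fatal* if they are blocks of the same value.

Let $A,A'$ be consecutive addresses in a list of positive level. Let $Bb$ be a cell of $A$ and $B'b'$ a cell of $A'$. The pair $(B,B')$ is a *counting challenge* if $b'$ differs from the bit that replaces $b$ when $A$ is incremented.

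If all lists in a text are correct, all its counting challenges are good. Otherwise one of them is fatal. To see this, take an incorrect list of least level. That level is positive and the addresses are blocks. Some address is not the increment of its predecessor, and a wrong bit gives a fatal challenge.

**Rounds.** There are at most $k$ rounds. In round $l$, agent $i_l$ writes a text, and then a challenge is selected.

A well-formed text for round 1 is $C_0d_0C_1\cdots d_{m-1}C_m$. Each $C_u$ is a list of level $k-1$ whose contents are tape symbols, exactly one of which carries a state. The contents of $C_0$ are the initial state and input, followed by blanks. The state of $C_m$ is accepting, and earlier states are non-halting. The letter $d_u$ is a choice of successor, tagged $\exists$ or $\forall$ according to the state of $C_u$.

The challenges of round 1 are the counting challenges and the following pairs $(B,B')$. The first component addresses a cell of $C_u$, and the second a cell of $C_{u+1}$. The content of the second cell differs from the one prescribed by $d_u$, the first cell and its neighbours. If the text encodes an accepting computation, all challenges are good. Any other well-formed text has a fatal challenge.

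A later round starts from a selected challenge $(X,Y)$ of level $j\ge1$. A well-formed text is a $(j-1)$-preblock $Z$ followed by a bit $\beta$. It claims that at address $Z$, the block $X$ has bit $\beta$ and $Y$ does not. The challenges are:

- the counting challenges inside $Z$;
- the pairs $(B,Z)$, where $Bb$ is a cell of $X$ with $b\ne\beta$ or a cell of $Y$ with $b=\beta$.

If $(X,Y)$ is good, an address at which they differ gives a text with only good challenges. If $(X,Y)$ is fatal, every well-formed text has a fatal challenge. For if $Z$ is not a block, there is a fatal counting challenge. If it is a block, the cell with address $Z$ in $X$ or in $Y$ supplies one.

The challenges of round $l$ have level at most $k-l$.

**The domain.** There is one initial world, where $p$ is false. A writing event is a triple $(i,\sigma,\mu)$, where $\sigma$ is a letter and $\mu\in\{-,L,R\}^k$. It is executable during the rounds of agent $i$. Both agents observe $i$ and $\sigma$. The component $\mu_l$ is hidden from $i_l$ and observed by the other agent.

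The successive components $\mu_l$ form *track $l$*. It *selects* a challenge of round $l$ if, up to the end of that round, it has exactly one $L$ and one $R$, on the opening brackets of the first and second component.

For each letter, agent $i$ has an action consisting of all her writing events with that letter. The two $\forall$-choices are the exception: their events form a single action. She also has an action $\mathit{end}$, executable during her rounds, with three publicly distinguishable outcomes:

- $\mathit{fail}$, if the text is ill-formed or the current track selects a fatal challenge of level $0$;
- $\mathit{pass}$, if the text is well-formed and the track selects a challenge of positive level;
- $\mathit{done}$, in all other cases.

The event $\mathit{pass}$ starts the next round, and $\mathit{done}$ makes $p$ true. Nothing is executable after $\mathit{fail}$ or $\mathit{done}$.

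The valuation keeps the information needed for these preconditions. Since $k$ is fixed, finite control can follow the brackets, the carries, the neighbouring contents and the locations of the marks on all $k$ tracks. In addition we need a constant number of $O(n)$-bit registers. They hold the positions within a $0$-block and within the input, the current and previous $0$-addresses, and the marked $0$-blocks. Registers are only copied, shifted, incremented and compared. So all pre- and postconditions have polynomial size.

**If the machine accepts.** We show, by downward induction on $l\ge2$, that $\mathsf{Kh}_{i_l}\cdots\mathsf{Kh}_{i_k}p$ holds at the start of round $l$ whenever track $l-1$ selects a good challenge. Agent $i_l$ sees that track and all texts, so she knows the challenge. She writes a text with only good challenges and performs $\mathit{end}$. After $\mathit{done}$, the atom $p$ is common knowledge, and empty plans suffice. After $\mathit{pass}$, we have $l<k$ and the induction hypothesis applies. The outcome $\mathit{fail}$ is impossible.

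In round 1, agent 1 follows a finite accepting computation tree, observing the $\forall$-choices, and then performs $\mathit{end}$. All challenges are good. By Proposition 6, this finite strategy establishes the whole formula.

**If the machine rejects.** We describe a strategy for the opponent. While an agent writes, he keeps the current history and appends arbitrary marks. As long as the text encodes a computation, he resolves $\forall$-choices so that it stays among configurations from which the machine rejects. The first text therefore never encodes an accepting computation.

When $\mathit{end}$ is played in round $l$, an ill-formed text leads to $\mathit{fail}$. A well-formed text has a fatal challenge, by induction on $l$. The opponent changes track $l$ alone so that it selects this challenge. The result is a history, because no earlier precondition depends on track $l$, and agent $i_l$ cannot distinguish it from the current one. The outcome is $\mathit{fail}$, or $\mathit{pass}$ with a fatal challenge.

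The histories reached by this strategy form a trap for $p$. By Lemma 7, no $p^{[m]}$ holds initially, so the formula is false. ∎

Proposition 18 and Lemma 19 give our last result.

**Theorem 20.** *For every $k\ge1$, model checking formulas of modal depth at most $k$ over domains with propositional pre- and postconditions is $(k+1)$-EXPTIME-complete. Hardness holds for two agents, one initial world and the fixed formula $\mathsf{Kh}_{i_1}\cdots\mathsf{Kh}_{i_k}p$.*

## 7 Conclusion

Over propositional event models, the number of handovers is a source of complexity in its own right. With factual change, each handover costs one exponential. Without it, any given nesting can be checked in exponential time, yet deciding whether some nesting suffices is Ackermann-complete for $\Pi_2$ goals and undecidable for $\Sigma_2$ goals.

Several questions remain. We have not shown that the EXPTIME bounds in Theorems 8 and 11 are tight. Our decision procedure for $\Pi_2$ goals lets the next agent, and the moment of stopping, depend on the situation reached. For the rigid schedule $(\mathsf{Kh}_1\mathsf{Kh}_2)^m$ with such goals we have only the lower bound. Finally, it would be useful to find restrictions on what agents observe under which $\Sigma_2$ goals become decidable.
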